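# Reusing a gradient sketch: spectral upper bounds and low-degree lower bounds for learning wide orthogonal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher, Li, Marzouk and Schorlepp model Sobolev training by projecting every gradient onto one shared random subspace. They find that these data do not improve function prediction by highly overparameterized random feature models. We ask how much such data can give when the features are learned. Our target is a two-layer network on Gaussian inputs in $\mathbb R^d$. It has $m\propto d$ random orthonormal neurons ($m\le d/2$), equal readout weights, and a known Lipschitz link of information exponent three. Sample $i$ contains a noisy value and a noisy sketch $V_i^\top\nabla f(x_i)$, where the $k$ columns of $V_i$ have norm of order $\sqrt d$ and are chosen in advance.

One number, $F=\|\sum_iV_iV_i^\top\|_F$, governs the problem up to logarithmic factors. If $F\gg d^3$ and the sketches spread over at least polylogarithmically many directions, a polynomial-time algorithm recovers every neuron. If $F\ll d^3$, $k\le c_0d$, and the noise covariance is known only within a factor of two, low-degree tests cannot detect one neuron even when given all the others. The resulting thresholds are $d^2/\sqrt k$ samples for a shared sketch with at least polylogarithmic $k$, and $d^{5/2}/k$ for a sketch redrawn at every sample. For $k\le\sqrt d$, the latter also holds with known isotropic noise. A single direction that is never redrawn gives arbitrarily small constant error from $d^{16/7}$ samples, again up to logarithms.

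## 1 Introduction

A gradient in dimension $d$ consists of $d$ numbers, and computing or storing all of them can be expensive. Sobolev training is therefore often carried out with a few directional derivatives per input [2, 3]. One must then decide whether to use the same directions at every input or to keep drawing new ones. New directions look more informative, since a shared sketch never measures the gradient outside one small subspace.

Fisher et al. [1] analyze the shared choice for random feature (RF) models, with a fixed sketch dimension $k$ and a single-index teacher. In their highly overparameterized regime, the sketched gradients do not improve function prediction. They point to two limitations: the hidden weights are frozen, and the subspace is uninformed by the data.

We construct an example in which removing the first limitation is enough, and we prove lower bounds on how much further one can go. The teacher is a sum of proportionally many ridge functions. For this teacher, an uninformed shared sketch of polylogarithmic dimension allows polynomial-time learning from a nearly optimal number of samples. Redrawing the sketch at every input gives up this advantage against low-degree methods.

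The reason is that the derivative along a fixed vector $v$ is another network with the same neurons. Its link is $\phi'$, which has a quadratic Hermite component even though $\phi$ does not. Samples that share $v$ all measure the same $d\times d$ matrix. Samples with independent directions measure a $d\times d\times d$ tensor, and extracting the neurons from it efficiently takes more data.

| Sketch | Sufficient in polynomial time | Necessary | Type of lower bound |
|---|---|---|---|
| Redrawn at every sample | $d^{5/2}/k$ | $d^{5/2}/k$ | low degree |
| Shared, $k\ge\log^9d$ | $d^2/\sqrt k$ | $d^2/\sqrt k$ | low degree |
| Shared, $k$ fixed | $d^{2+2/(3k+4)}$ | $d^2$ | all estimators |
| $k=1$, redrawn $\lceil\log^9d\rceil$ times | $d^2$ | $d^2$ | all estimators |

*Table 1. Sample sizes for the teacher of Section 2.1, up to logarithmic factors. The low-degree bounds concern detection of one neuron and carry the conditions of Theorem 2.2. With any of these sketches, an RF model of any width needs order $d^3/k$ samples.*

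### 1.1 Main contributions

1. We give a polynomial-time algorithm for sketches chosen in advance. It recovers all neurons once $F$ exceeds $d^3$ by a polylogarithmic factor, provided the sketches spread over polylogarithmically many directions (Theorem 2.1).
2. We prove a low-degree lower bound at the same value of $F$, up to logarithms, for all such designs with $k\le c_0d$ (Theorem 2.2). Sharing the sketch maximizes $F$ up to a constant, and redrawing it minimizes $F$ up to a constant.
3. For the sketch used in [1], namely one Gaussian matrix with fixed $k$, we obtain the sample exponent $2+2/(3k+4)$ for any fixed target error (Theorem 2.3). This is below $5/2$ for every $k\ge1$.
4. We show that sketches chosen adaptively from the observations still need order $d^2/(k\log d)$ samples, whatever the computing time (Proposition 2.4).

Section 2 states the results and Section 3 draws their consequences. The proofs are in the appendices.

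*Remark 1.1.* Theorem 2.2 is a theorem about a restricted class of tests. Such bounds are customary evidence of computational hardness, but they do not rule out every polynomial-time algorithm. For general designs, our hard instance lets the noise covariance depend on the hidden neuron. The separation between shared and redrawn sketches at fixed or polylogarithmic $k$ does not use this freedom.

### 1.2 Related literature

#### 1.2.1 Learning sums of ridge functions from values

Oko et al. [4] study sums of $m$ nearly orthogonal polynomial ridge functions of information exponent $s$. They prove a correlational statistical query lower bound at the scale $md^{s/2}$, and a guarantee for gradient training at the scale $md^{s-1}$. For $s=3$ and $m\asymp d$, the first scale is $d^{5/2}$. This is our baseline without gradients, and we do not claim it as new.

Barbier et al. [5] analyze proportional-width teachers with $n\asymp d^2$ samples by the replica method. They report that finding the individual neurons can be algorithmically hard. Computational lower bounds for a bounded number of indices appear in [6, 7]. These works do not have derivative observations.

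#### 1.2.2 Existing theory for derivative data

Hall and Yatchew [10] show that derivative data can improve nonparametric rates in fixed dimension. Fornasier and coauthors [8, 9] identify shallow networks by estimating the span of the matrices $\theta_j\theta_j^\top$ from approximate Hessians. The wide-network result [9] assumes noiseless queries at chosen points. Our algorithm estimates the same span from noisy first-order sketches at random points. We know of no earlier work that determines how the computational sample size depends on reuse of the sketch.

#### 1.2.3 Spectral methods and low-degree tests

Hermite moments were used to learn networks in [11]. Sums of Kronecker products of tensor slices come from work on tensor PCA [12]. Our Lemmas C.1 and C.2 adapt the truncation, random contraction and peeling method of Schramm and Steurer [13]. We include proofs because our error has both a spectral and a Frobenius part.

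The class of tests in Theorem 2.2 follows [14–16]. Its proof uses an estimate for elementary symmetric polynomials of the kind found in [17]. Proposition 2.5 is the standard dimension argument [18].

## 2 Theoretical result: Learning from sketched gradients at proportional width

### 2.1 Setup

Fix $\gamma\in(0,1/2]$, $\Delta>0$ and a Lipschitz function $\phi$ with Hermite expansion
$$\phi=\sum_{s\ge3}a_s\,\mathrm{He}_s/\sqrt{s!},\qquad a_3\ne0 .$$
An example is $\arctan$ minus its linear Hermite component. With $\xi\sim\mathcal N(0,1)$, put
$$\kappa=\mathbb E[\phi(\xi)\mathrm{He}_3(\xi)]=\mathbb E[\phi'(\xi)(\xi^2-1)]\neq0 .$$
Let $m=\lfloor\gamma d\rfloor$ and $\lambda=m^{-1/2}$. The teacher is
$$f(x)=\lambda\sum_{j=1}^m\phi(\langle\theta_j,x\rangle),\tag{2.1}$$
where $\Theta=[\theta_1,\dots,\theta_m]$ is uniform among $d\times m$ matrices with orthonormal columns. The learner knows $m$ and $\phi$. We measure a predictor by
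$$\varepsilon_{\rm gen}(\hat f)=\mathbb E_{x\sim\mathcal N(0,I_d)}\big[(\hat f(x)-f(x))^2\big].$$
The zero predictor has error $\mathbb E[\phi(\xi)^2]$. Limits are taken as $d\to\infty$, and constants may depend on $\gamma,\Delta,\phi$.

For independent $x_i\sim\mathcal N(0,I_d)$, the learner observes $x_i$ and
$$y_i=f(x_i)+\eta_i,\qquad y_i'=V_i^\top\nabla f(x_i)+\eta_i',\qquad i=1,\dots,n.\tag{2.2}$$
Given $\Theta$ and the sketches, the vectors $(\eta_i,\eta_i')\in\mathbb R^{k+1}$ are centered Gaussians, independent of one another and of the inputs. Their covariances are at most $2\Delta I$ and may depend on $i$, on the sketches and on $\Theta$. We call the noise *isotropic* if every covariance equals $\Delta I$.

A *design* is a known sequence $V_1,\dots,V_n\in\mathbb R^{d\times k}$, independent of $\Theta$ and the inputs, such that
$$1\le k\le d,\qquad n\le d^3,\qquad \|V_i\|^2\le5d,\qquad \|V_i\|_F^2\ge kd/2 .$$
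Matrices with standard Gaussian entries, as in [1], satisfy the last two conditions with probability $1-o(1)$. Define
$$W=\sum_{i=1}^nV_iV_i^\top,\qquad F=\|W\|_F=\Big(\sum_{i,i'}\|V_i^\top V_{i'}\|_F^2\Big)^{1/2}.\tag{2.3}$$
Thus $F^2$ is the frame potential [19] of all the directions used. The inequality $F\ge\operatorname{tr}W/\sqrt d$ and the triangle inequality give
$$\tfrac12nk\sqrt d\ \le\ F\ \le\ 5nd\sqrt k .\tag{2.4}$$

### 2.2 The threshold for a general design

**Theorem 2.1.** *There are a constant $C$ and a randomized polynomial-time algorithm with the following property. Suppose that the design satisfies*
$$F\ge d^3\log^Cd\qquad\text{and}\qquad F\ge\|W\|\log^4d .$$
*The algorithm receives the data (2.2) and $\lceil d\log^7d\rceil$ further noisy function values at Gaussian inputs. With probability $1-o(1)$, it returns vectors $\hat\theta_j$ with $\max_j|\hat\theta_j-\theta_j|=o(1)$ after relabeling, and a predictor with $\varepsilon_{\rm gen}=o(1)$.*

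The algorithm splits the samples into two groups $I_1,I_2$ and forms the $d^2\times d^2$ matrix
$$K=\sum_{i\in I_1}\sum_{i'\in I_2}\langle V_iy_i',V_{i'}y_{i'}'\rangle\,(x_ix_i^\top-I)\otimes(x_{i'}x_{i'}^\top-I).\tag{2.5}$$
The mean of $K$ has eigenvalues of order $F^2/d^2$ on the vectors $\theta_j\otimes\theta_j$. Near the threshold its fluctuation has norm about $dF$. The two are equal at $F=d^3$.

For the lower bound we consider an easier task. Fix any orthonormal $\theta_1,\dots,\theta_{m-1}$ and reveal them. Under the null law $\mathbb Q$, the term $j=m$ is absent from (2.1). Under the alternative $\mathbb P$ it is present, and $\theta_m$ is random.

Let $\mathcal V_D$ be the linear span of the functions in $L^2(\mathbb Q)$ that depend on at most $D$ samples each. It contains all polynomials of degree at most $D$, and it allows arbitrary preprocessing of individual samples. Set
$$\mathrm{Adv}_D=\sup\big\{\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T:\ T\in\mathcal V_D,\ \operatorname{Var}_{\mathbb Q}T\le1\big\}.$$

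**Theorem 2.2.** *There is a constant $c_0>0$ for which the following hold.*

*(a) Fix any design with $k\le c_0d$. There are null and alternative laws, with all noise covariances between $\Delta I/2$ and $\Delta I$, such that*
$$(D\log d)^3\big(F/d^3+d^{-3/2}\big)\to0\quad\Longrightarrow\quad\mathrm{Adv}_D\to0 .$$
*The law of $\theta_m$ is uniform on the unit vectors orthogonal to the revealed neurons, conditioned on an event of probability $1-o(1)$.*

*(b) Let the $V_i$ be independent standard Gaussian matrices with $k\le\sqrt d$, and count $V_i$ as part of sample $i$. Under $\mathbb P$, let $\theta_m$ be uniform on those unit vectors and let the noise be isotropic. There is a null law with noise covariance $\Delta I+O(1/d)$ such that*
$$(D\log d)^{3/2}\,nk/d^{5/2}\to0\quad\Longrightarrow\quad\mathrm{Adv}_D\to0 .$$

*Remark 2.1.* An algorithm that recovers all neurons solves this testing problem. One subtracts the revealed neurons from $\lceil d\log^7d\rceil$ fresh values and evaluates the statistic $\Psi$ of Lemma C.3 at each output. Its maximum is $o(1)$ under $\mathbb Q$ and $1-o(1)$ under $\mathbb P$. Counting these values as additional sketched samples increases $F$ by only $O(d^{5/2}\log^7d)$.

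In case (b), the neurons are exchangeable when the revealed ones are drawn at random. Recovering a constant fraction of them therefore already gives a test with constant advantage.

### 2.3 One shared sketch of fixed dimension

The second hypothesis of Theorem 2.1 excludes a shared sketch with fixed $k$. Such a sketch still lowers the exponent.

**Theorem 2.3.** *Fix $k\ge1$ and $\epsilon>0$. Let $V_1=\dots=V_n=V$ be a standard Gaussian $d\times k$ matrix. There is a constant $C_k$ such that, if*
$$n\ge d^{\,2+\frac{2}{3k+4}}\log^{C_k}d,$$
*a randomized algorithm returns a predictor with $\varepsilon_{\rm gen}\le\epsilon$ with probability $1-o(1)$. Its running time is polynomial, with an exponent depending on $\epsilon$.*

Here the derivatives sort the neurons into groups with similar alignments $V^\top\theta_j$, and they approximately identify the span of each group. The function values then separate the neurons within each of these smaller subspaces.

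### 2.4 Lower bounds without computational restrictions

**Proposition 2.4.** *Let the noise be isotropic. Allow $V_i$ to depend on all inputs and all earlier observations, subject to $\|V_i\|^2\le5d$. If $n(k+1)\log d=o(d^2)$, then every estimator has $\varepsilon_{\rm gen}>\mathbb E[\phi(\xi)^2]/4$ with probability $1-o(1)$.*

**Proposition 2.5.** *Suppose that $\hat f$ is a linear combination of $n(k+1)$ functions that are independent of $\Theta$. If $n(k+1)=o(d^3)$, then $\mathbb E\,\varepsilon_{\rm gen}\ge a_3^2-o(1)$.*

## 3 Predictions of the theory

### 3.1 Impact of redrawing the sketch

Suppose that $r$ independent Gaussian sketches are each used $n/r$ times. Then $W=(n/r)GG^\top$ for a Gaussian $d\times kr$ matrix $G$. With high probability $\|G\|^2\le C(d+kr)$ and $\|G\|_F^2\asymp dkr$. Since $G$ has rank $\min(d,kr)$,
$$F\asymp n\sqrt{dk\,(k+d/r)},\qquad \|W\|/F\asymp\min(d,kr)^{-1/2}.$$
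For $kr\ge\log^9d$ and $k\le c_0d$, Theorems 2.1 and 2.2 therefore place the threshold at
$$n_*=\frac{d^{5/2}}{\sqrt{k\,(k+d/r)}},\tag{3.1}$$
up to logarithmic factors and for tests of polylogarithmic degree.

The threshold grows like $\sqrt r$ until the directions span $\mathbb R^d$, and then it saturates. Relative to the baseline $d^{5/2}$, a sample with $k$ redrawn directions is worth about $k$ function values. A sample with $k$ shared directions is worth about $\sqrt{kd}$.

### 3.2 Impact of gradient computation cost

In the incremental cost model of [1], a directional derivative costs as much as a function value. The total cost is then $n(k+1)$. In their overparameterized RF examples, the budget is best spent on function values.

For the teacher (2.1), take $k=1$ and $r=\lceil\log^9d\rceil$. The cost of polynomial-time learning is then $d^2$ up to logarithms. By Proposition 2.4 this is optimal up to logarithms, over all $k$, all estimators and all adaptive choices of sketch. Function values alone are subject to the $d^{5/2}$ bound of Theorem 2.2(b), since a test may ignore the derivatives.

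### 3.3 Comparison with random features

The Sobolev-trained RF predictor of [1] is linear in the $n(k+1)$ observed numbers. The functions multiplying these numbers depend only on the features, inputs and sketches. Proposition 2.5 therefore applies at every width and activation, and for any hyperparameters chosen in advance.

With a shared sketch of dimension $k=\lceil\log^9d\rceil$, this predictor needs about $d^3$ samples. The algorithm of Theorem 2.1 needs about $d^2$ samples of the same kind.

## 4 Discussion and outlook

For the teacher (2.1), the shared uninformed sketch of [1] has the lowest threshold among the designs covered by Theorems 2.1 and 2.2, up to logarithms. At polylogarithmic dimension it is nearly optimal even among adaptive designs. Proposition 2.4 does not cover subspaces computed from additional full gradients, as in [3], unless those gradients are counted as observations.

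Several questions remain open. For one shared sketch with fixed $k$, our upper exponent is $2+2/(3k+4)$ and our lower exponent is $2$. For polynomially large $k$, we have not proved the $d^2/\sqrt k$ lower bound with isotropic noise. We assume orthonormal neurons and a link with no Hermite components below degree three. Finally, our algorithms are spectral, and we do not know whether gradient descent on the Sobolev loss attains the same sample sizes.

## A Notation and standard estimates

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The relation $X\lessapprox Y$ means $X\le Y\log^Cd$. For a projector $Q$, put $Q^\perp=I-Q$.

We identify $a\otimes b\in\mathbb R^d\otimes\mathbb R^d$ with the matrix $ab^\top$. For $J\subseteq[m]$, let $P_J$ be the projector onto $\operatorname{span}\{\theta_j\otimes\theta_j:j\in J\}$.

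**Sphere estimates.** Let $\theta$ be uniform on the unit sphere of a subspace of dimension at least $d/2$, and let $L\ge1$. For fixed $a$ and $A$, each of the following has probability at least $1-Ce^{-L}$:
$$|\langle a,\theta\rangle|\le C|a|\sqrt{L/d},\qquad |A\theta|\le C\big(\|A\|_F+\sqrt L\,\|A\|\big)/\sqrt d .\tag{A.1}$$
Suppose that $\theta'$ is also of this type conditionally on $\theta$. Combining the two estimates gives the first bound below. When $\theta$ is uniform on the full sphere, the Hanson–Wright inequality gives the second. Each has probability at least $1-Ce^{-L}$:
$$|\theta^\top A\theta'|\le CL\|A\|_F/d,\qquad |\theta^\top A\theta-\operatorname{tr}A/d|\le CL\|A\|_F/d .\tag{A.2}$$

**Matrix moments.** Let $X_i$ be independent symmetric random matrices of size at most $d^2$, and let $p\ge4\log d$. Symmetrization and [20, Theorem A.1] give
$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_p\le C\sqrt p\,\Big\|\sum_i\mathbb EX_i^2\Big\|^{1/2}+Cp\,\Big\|\max_i\|X_i\|\Big\|_p .\tag{A.3}$$
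For $p\ge\log d$, the $L^p$ norm of a maximum of at most $d^3$ variables is at most $e^3$ times the largest $L^p$ norm. We use this without comment.

**Gaussian series.** Let $B_s$ be fixed $d\times d$ matrices with $\|\sum_sB_sB_s^\top\|\le\sigma^2$ and $\|\sum_sB_s^\top B_s\|\le\sigma^2$. For independent standard Gaussians $\xi_s$, by [21],
$$\Pr\Big(\Big\|\sum_s\xi_sB_s\Big\|\ge t\Big)\le2d\,e^{-t^2/(2\sigma^2)}.\tag{A.4}$$

## B Concentration of the spectral statistic

In this appendix $1\le d_0\le d$ and $d_0\le n\le d^3$. The inputs are $x_i\sim\mathcal N(0,I_{d_0})$, and $H_i=x_ix_i^\top-I$.

**Lemma B.1.** *Let the pairs $(x_i,B_i)$ be independent. Each $B_i$ is a symmetric matrix of size at most $d$ and may depend on $x_i$. For $p\ge4\log d$ and $b_i=\|B_i\|_{2p}$,*
$$\Big\|\sum_i\big(H_i\otimes B_i-\mathbb E[H_i\otimes B_i]\big)\Big\|_p\le Cp^2\Big(\sqrt{d_0\textstyle\sum_ib_i^2}+d_0\max_ib_i\Big).$$

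*Proof.* We have $(H_i\otimes B_i)^2\preceq\|B_i\|^2H_i^2\otimes I$. For a unit vector $u$, we have $|H_iu|^2\le2\langle u,x_i\rangle^2|x_i|^2+2$. Cauchy–Schwarz then gives $\mathbb E[\|B_i\|^2|H_iu|^2]\le Cd_0b_i^2$. Also $\|H_i\otimes B_i\|_p\le\|H_i\|_{2p}\,b_i\le Cpd_0b_i$. Apply (A.3). ∎

**Proposition B.2.** *Let $[n]=I_1\sqcup I_2$, and let the pairs $(x_i,g_i)$ be independent, with $g_i\in\mathbb R^d$. Define*
$$T_a(u)=\sum_{i\in I_a}\langle u,g_i\rangle H_i,\qquad S_a(u)=\mathbb E\,T_a(u),\qquad K=\sum_{i\in I_1,\,i'\in I_2}\langle g_i,g_{i'}\rangle H_i\otimes H_{i'} .$$
*Suppose that there are deterministic matrices $V_i$ and numbers $s_i$ such that, for all $u$, $a$, $i$ and $p\ge\log d$,*
$$\|\langle u,g_i\rangle\|_p\le Cp\,|V_i^\top u|,\qquad\|S_a(g_i)\|_p\le Cp\,s_i .$$
*Define $W$ and $F$ by (2.3), and let $\nu=\max_{i,i'}\|V_i^\top V_{i'}\|_F$. With probability at least $1-d^{-10}$,*
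$$\|K-\mathbb EK\|\lessapprox\sqrt{d_0\textstyle\sum_is_i^2}+d_0\max_is_i+d_0F+d_0^{3/2}\nu\sqrt n .\tag{B.1}$$

*Proof.* Put $p=\lceil10\log d\rceil$. By Markov's inequality, it suffices to prove the bound in $L^p$.

The conditional mean of $K$ given the second group is $\bar K=\sum_{i'\in I_2}S_1(g_{i'})\otimes H_{i'}$. Lemma B.1 bounds $\|\bar K-\mathbb EK\|_p$ by the first two terms of (B.1).

For fixed $u$, Lemma B.1 with scalar $B_{i'}=\langle u,g_{i'}\rangle$ gives
$$\|T_2(u)-S_2(u)\|_{2p}\lessapprox\sqrt{d_0}\,|W^{1/2}u|+d_0\max_{i'}|V_{i'}^\top u| .$$
For $i\in I_1$ we may substitute $u=g_i$, which is independent of the second group. Minkowski's inequality gives $\|Ag_i\|_{2p}\le Cp\|AV_i\|_F$ for every fixed $A$. Hence
$$\|T_2(g_i)\|_{2p}\lessapprox s_i+\sqrt{d_0\tau_i}+d_0\nu,\qquad\tau_i:=\|W^{1/2}V_i\|_F^2 .\tag{B.2}$$
Here $\sum_i\tau_i=F^2$ and $\tau_i\le n\nu^2$.

Now write $K=\sum_{i\in I_1}H_i\otimes T_2(g_i)$ and apply Lemma B.1 conditionally on the second group. The conditional norms $b_i$ are random, and $\|b_i\|_p$ is bounded by (B.2). Minkowski's inequality gives $\|(\sum_ib_i^2)^{1/2}\|_p\le(\sum_i\|b_i\|_p^2)^{1/2}$. Thus $\|K-\bar K\|_p$ is bounded, up to logarithms, by the right side of (B.1) plus $d_0^2\nu$. The extra term is absorbed because $d_0\le n$. ∎

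## C From the spectral statistic to a predictor

**Lemma C.1.** *Fix $\alpha>0$. Let $K=P_J+E_1+E_2$ be symmetric, with $\|E_1\|\le\delta$, $\|E_2\|_F\le\delta\sqrt{|J|}$ and $\delta=o(1)$. From $K$, one can compute a list of unit vectors in time $d^{O_\alpha(1)}$. With probability at least $1-d^{-10}$, it contains a vector within $\alpha$ of $\pm\theta_j$ for all but $C\delta|J|$ indices $j\in J$.*

*Proof.* Write $P=P_J$ and $N=|J|$. Let $\hat P$ be the spectral projector of $K$ for $(1/2,\infty)$. Since $|K-I|\succeq I/2$ on the range of $\hat P^\perp$,
$$\|\hat P^\perp P\|_F\le2\|(K-I)P\|_F\le4\delta\sqrt N .$$
Put $X=\|\hat PP^\perp\|_F$, so that $\operatorname{rank}\hat P\le N+X^2$. Then
$$X/2\le\|\hat P(E_1+E_2)P^\perp\|_F\le\delta(2\sqrt N+X).$$
For $\delta\le1/4$ this gives $X\le8\delta\sqrt N$, and therefore $\|\hat P-P\|_F\le9\delta\sqrt N$.

Let $(B_s)$ be an orthonormal basis of the range of $\hat P$, viewed as $d\times d$ matrices. Let $Q_1$ and $Q_2$ be the spectral projectors for $[0,4]$ of $\sum_sB_sB_s^\top$ and $\sum_sB_s^\top B_s$. If $t=\operatorname{rank}Q_1^\perp$, then $\sum_j|Q_1^\perp\theta_j|^2\le t$, and
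$$2\sqrt t\le\|(Q_1^\perp\otimes I)\hat P\|_F\le\|(Q_1^\perp\otimes I)P\|_F+9\delta\sqrt N\le\sqrt t+9\delta\sqrt N .$$
So $t\le81\delta^2N$, and the same holds for $Q_2$.

Put $\mathcal A=(Q_1\otimes Q_2)\hat P$. By Markov's inequality, all but $C\delta N$ indices $j\in J$ satisfy
$$|\hat P^\perp(\theta_j\otimes\theta_j)|^2+|Q_1^\perp\theta_j|^2+|Q_2^\perp\theta_j|^2\le\delta .$$
For these indices, $\|\mathcal A(\theta_j\theta_j^\top)-\theta_j\theta_j^\top\|_F\le3\sqrt\delta$.

Draw a standard Gaussian $d\times d$ matrix $G$, and add the top left singular vector of $\mathcal AG$ to the list. The matrix $\mathcal AG$ is a Gaussian series with coefficients $Q_1B_sQ_2$, so (A.4) applies with $\sigma^2=4$.

Fix one of the indices above and write $G=G'+\xi\theta_j\theta_j^\top$, where $\xi=\theta_j^\top G\theta_j$ is independent of $G'$. Then $\|\mathcal AG'\|\le\|\mathcal AG\|+|\xi|\le C\sqrt{\log d}$ with probability at least $1/2$. Independently, $\xi\ge A\sqrt{\log d}$ with probability at least $d^{-A^2}$. On both events,
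$$\|\mathcal AG/\xi-\theta_j\theta_j^\top\|\le3\sqrt\delta+C/A .$$
For a large constant $A=A(\alpha)$, the listed vector is then within $\alpha$ of $\pm\theta_j$. Repeat $\lceil d^{A^2+1}\rceil$ times and take a union bound over $j$. ∎

**Lemma C.2.** *Let $K$ be symmetric with $\|K-P_{[m]}\|\le\delta:=\log^{-2}d$. In polynomial time, with probability $1-o(1)$, one can find a unit vector within $C\delta$ of $\pm\theta_j$ for every $j$.*

*Proof.* We proceed in rounds. Let $J$ be the set of neurons not yet recorded. We maintain a symmetric $K'$ with $\|K'-P_J\|=o(1)$, starting from $K'=K$.

Apply Lemma C.1 to $K'$ with $\alpha=1/100$. Keep the vectors $u$ for which $\langle u\otimes u,K'(u\otimes u)\rangle\ge0.9$. This quantity equals $\sum_{j\in J}\langle u,\theta_j\rangle^4+o(1)$. Hence the good approximations are kept, and each kept vector has $\langle u,\theta_j\rangle^2\ge0.8$ for some $j\in J$.

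Replace each kept $u$ by the top left singular vector of $K(u\otimes u)$, using the original $K$. This matrix is within $\delta$ of $\sum_l\langle u,\theta_l\rangle^2\theta_l\theta_l^\top$, whose top spectral gap is at least $0.6$. The new vector is therefore within $C\delta$ of $\pm\theta_j$. After removing duplicates up to sign, we have vectors $u_j$ for at least half of $J$.

Let $(\tilde u_j)$ be the orthonormal system closest to $(u_j)$ in Frobenius norm, obtained by polar decomposition. Comparison with $(\pm\theta_j)$ shows that the average of $|\tilde u_j-u_j|^2$ is $O(\delta^2)$. Let $R$ be the half of these indices, rounded up, with the smallest values. Then $\tilde u_j$ is within $C\delta$ of $\pm\theta_j$ for each $j\in R$.

Let $U$ and $U_0$ have the orthonormal columns $\tilde u_j\otimes\tilde u_j$ and $\theta_j\otimes\theta_j$, for $j\in R$. The matrix $U_0^\top U$ has entries $\langle\theta_l,\tilde u_j\rangle^2$. Its row and column sums are at most $1$, and its diagonal entries are at least $1-C\delta^2$. By the Schur test, $\|U_0^\top U-I\|\le C\delta^2$. It follows that $\|U-U_0\|\le C\delta$ and $\|UU^\top-P_R\|\le C\delta$.

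Record the vectors indexed by $R$ and replace $K'$ by $K'-UU^\top$. Each round removes at least a quarter of $J$. There are thus $O(\log d)$ rounds, and the accumulated error is $O(\delta\log d)=o(1)$. ∎

**Lemma C.3.** *Let $\log^{-1/2}d\le\alpha\le1/100$. Suppose that a polynomial-size list of unit vectors contains a vector within $\alpha$ of $\pm\theta_j$ for all but $\alpha m$ indices. Take $n_0=\lceil d\log^7d\rceil$ independent noisy function values. In polynomial time, with probability $1-o(1)$, one obtains an estimate within $2\sqrt\alpha$ of each of these neurons, and a predictor with $\varepsilon_{\rm gen}\le C\alpha$.*

*Proof.* For a unit vector $u$, let
$$\Psi(u)=\frac1{n_0\lambda\kappa}\sum_{i\le n_0}y_i\,\mathrm{He}_3(\langle u,x_i\rangle),\qquad\text{so that}\qquad\mathbb E\Psi(u)=\sum_l\langle u,\theta_l\rangle^3 .$$
The teacher is centered and has a bounded Lipschitz constant, so $y_i$ is subgaussian. Each summand therefore has $L^p$ norm at most $Cp^2$. The Marcinkiewicz–Zygmund inequality gives $\|\Psi(u)-\mathbb E\Psi(u)\|_p\le Cp^{5/2}\sqrt{m/n_0}$. Taking $p$ to be a large multiple of $\log d$, all deviations over the list are $O(1/\log d)$.

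Among the listed vectors and their negatives, accept those with $\Psi(u)\ge1-\alpha$. If $|u-\theta_j|\le\alpha$, then $\mathbb E\Psi(u)\ge1-2\alpha^2$, so $u$ is accepted. Conversely, an accepted $u$ has $\max_l\langle u,\theta_l\rangle\ge\mathbb E\Psi(u)\ge1-2\alpha$, so it is within $2\sqrt\alpha$ of a neuron. The accepted vectors form well separated clusters, and we keep one from each.

Let $J$ index the neurons found. Let $(\tilde u_j)_{j\in J}$ be the orthonormal system closest to the estimates, so that $\sum_j|\tilde u_j-\theta_j|^2\le16\alpha m$. Set $\hat f=\lambda\sum_{j\in J}\phi(\langle\tilde u_j,\cdot\rangle)$, and let $f_J$ be the corresponding part of $f$.

With $c_{jl}=\langle\tilde u_j,\theta_l\rangle$ and $s\ge3$, we have $1-c_{jj}^s\le s(1-c_{jj})$ and $\sum_{l\ne j}|c_{jl}|^s\le2(1-c_{jj})$. Hence
$$\mathbb E_x(\hat f-f_J)^2=\frac2m\sum_sa_s^2\Big(|J|-\sum_{j,l\in J}c_{jl}^s\Big)\le\frac2m\sum_s(s+2)a_s^2\sum_{j\in J}(1-c_{jj})\le C\alpha .$$
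Here we used $\sum_ssa_s^2=\mathbb E[\phi'(\xi)^2]<\infty$. Finally, $\mathbb E_x(f-f_J)^2\le\alpha\,\mathbb E[\phi(\xi)^2]$. ∎

## D Proofs of the upper bounds

### D.1 General designs: proof of Theorem 2.1

**Splitting the sample.** Choose signs $\sigma_i$ successively so that $\sigma_iV_iV_i^\top$ has nonpositive inner product with the preceding partial sum. By (2.4),
$$\Big\|\sum_i\sigma_iV_iV_i^\top\Big\|_F^2\le25nkd^2\le50Fd^{3/2}\le F^2/2 .$$
Let $I_1,I_2$ be the two sign classes and put $W_a=\sum_{i\in I_a}V_iV_i^\top$. Then
$$\operatorname{tr}(W_1W_2)=\tfrac14\big(F^2-\|W_1-W_2\|_F^2\big)\ge F^2/8 .$$
Define $K$ by (2.5), and let $\mu=\lambda^2\kappa^2\operatorname{tr}(W_1W_2)/d\asymp F^2/d^2$.

**The mean.** Condition on $\Theta$ and put $g_i=V_iy_i'$. For a unit vector $\theta$, we have $\mathbb E[\phi'(\langle\theta,x\rangle)(xx^\top-I)]=\kappa\theta\theta^\top$. In the notation of Proposition B.2, this gives
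$$S_a(u)=\lambda\kappa\sum_j\langle u,W_a\theta_j\rangle\,\theta_j\theta_j^\top,\qquad\mathbb EK=\lambda^2\kappa^2\sum_{j,l}(\theta_j^\top W_1W_2\theta_l)\;\theta_j\theta_j^\top\otimes\theta_l\theta_l^\top .$$
The last sum is diagonal in the orthonormal system $(\theta_j\otimes\theta_l)$. Use (A.2) with $L=C\log d$, together with $\|W_1W_2\|_F\le\|W\|F$. With probability $1-o(1)$ over $\Theta$,
$$\|\mathbb EK/\mu-P_{[m]}\|\le C\log d\cdot\|W\|/F\le C\log^{-3}d .\tag{D.1}$$

**The fluctuation.** The variables $\phi'(\langle\theta_j,x_i\rangle)$, $j\le m$, are independent, bounded and centered. For $v\in\mathbb R^k$, their coefficients in $\langle v,y_i'\rangle$ have squared sum $\lambda^2|\Theta^\top V_iv|^2\le C|v|^2$. Hoeffding's inequality and the bound on the noise give $\|\langle v,y_i'\rangle\|_p\le C\sqrt p\,|v|$. This verifies the first hypothesis of Proposition B.2.

Next, $\|S_a(g_i)\|=\lambda|\kappa|\max_j|\langle W_a\theta_j,g_i\rangle|$. So we may take $s_i=\lambda\max_{a,j}|V_i^\top W_a\theta_j|$. By (A.1), with probability $1-o(1)$, all $i$ satisfy $s_i\lessapprox\max_a\|V_i^\top W_a\|_F/d$. Since $\sum_i\|V_i^\top W_a\|_F^2=\operatorname{tr}(W_aWW_a)\le F^3$,
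$$\sum_is_i^2\lessapprox F^3/d^2,\qquad\max_is_i\lessapprox F/\sqrt d .$$
Moreover $\nu\le5d\sqrt k$, and (2.4) gives $n\ge d$ and $nk\le2F/\sqrt d$. Proposition B.2 with $d_0=d$ yields
$$\frac{\|K-\mathbb EK\|}\mu\lessapprox\frac{d^2}{F^2}\Big(\frac{F^{3/2}}{\sqrt d}+dF+d^{9/4}\sqrt F\Big)\le3\sqrt{d^3/F}.$$
Take the constant in the theorem large. Together with (D.1), this gives $\|K/\mu-P_{[m]}\|\le\log^{-2}d$. Apply Lemma C.2, and then Lemma C.3 with $\alpha=\log^{-1/2}d$. ∎

### D.2 Fixed sketch dimension: proof of Theorem 2.3

Constants here may also depend on $k$ and $\epsilon$. Put
$$\beta=\frac1{3k+4},\qquad w=d^{-\beta},\qquad\rho=\frac w{\log d},\qquad n_1=\lceil d^{2+2\beta}\log^Ad\rceil,$$
where $A$ is a large constant. We use three batches of $n_1$ samples and reserve $n_0$ values for Lemma C.3. The alignments $\varpi_j=V^\top\theta_j$ are independent $\mathcal N(0,I_k)$ vectors.

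**Grouping the neurons.** Fix a large constant $R$. Let $\mathcal Z$ consist of the points $z\in(w/\sqrt k)\mathbb Z^k$ with $2w\le|z|\le R$. There are $O(w^{-k})\le d$ of them. Define
$$J_z=\{j:|\varpi_j-z|\le w-\rho\},\qquad J_z^+=\{j:|\varpi_j-z|\le w+\rho\}.$$
Their expected sizes have ratio $1+o(1)$ and are of order $mw^k\ge cd^{2/3}$, uniformly in $z$. By Chernoff's bound, with probability $1-o(1)$,
$$|J_z^+|=(1+o(1))|J_z|\asymp mw^k\qquad\text{for all }z\in\mathcal Z.\tag{D.2}$$
Each $j$ with $3w\le|\varpi_j|\le R-1$ lies in some $J_z$, and every $j$ lies in $O(1)$ of these sets. From now on, condition on $V$ and $\Theta$ satisfying (D.2) and $\|V\|^2\le5d$.

**Estimating the span of a group.** From the first batch, form
$$\hat M_a=\frac1{n_1\lambda\kappa}\sum_iy'_{ia}(x_ix_i^\top-I),\qquad M_a:=\mathbb E\hat M_a=\sum_j\varpi_{ja}\theta_j\theta_j^\top,\qquad a\le k .$$
Lemma B.1 gives $\|\hat M_a-M_a\|\lessapprox d/\sqrt{n_1}$ with high probability.

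Let $B$ be the $kd\times d$ matrix obtained by stacking the blocks $M_a-z_aI$, and define $\hat B$ in the same way. For large $A$, we have $\|\hat B-B\|\le\epsilon_0:=w/\log^2d$ for all $z$. The vector $\theta_j$ is a right singular vector of $B$ with singular value $|\varpi_j-z|$. On the orthogonal complement of the neurons, the singular value is $|z|\ge2w$.

Let $Q$ project onto the right singular vectors of $\hat B$ with singular value at most $w$, and let $d_0=\operatorname{rank}Q$. Weyl's inequality gives $|J_z|\le d_0\le|J_z^+|$.

For $j\in J_z$, write $B\theta_j=\sigma v$ and $B^\top v=\sigma\theta_j$, with $|v|\le1$ and $\sigma\le w-\rho$. Let $b$ be the norm of the component of $v$ along the left singular vectors of $\hat B$ with singular value above $w$. Then
$$w|Q^\perp\theta_j|\le\sigma b+\epsilon_0,\qquad wb\le\sigma|Q^\perp\theta_j|+\epsilon_0 .$$
Adding these gives $|Q^\perp\theta_j|\le2\epsilon_0/\rho=2/\log d$. Let $\Pi$ project onto $\operatorname{span}\{\theta_j:j\in J_z\}$. By (D.2),
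$$\|Q-\Pi\|_F^2=d_0-|J_z|+2\sum_{j\in J_z}|Q^\perp\theta_j|^2=o(|J_z|).\tag{D.3}$$

**Separating the neurons of a group.** Condition on the first batch. Apply Proposition B.2 to the other two batches, with inputs $Qx_i$ in the range of $Q$, with $g_i=y_iQx_i$, and with $Q$ in place of every $V_i$. The first hypothesis follows from Cauchy–Schwarz.

Since $\mathbb E[y_ix_i]=0$, only the third Hermite component of $f$ contributes to $S_a$:
$$S_a(u)=n_1\lambda\kappa\sum_j\langle u,Q\theta_j\rangle\,Q\theta_j\theta_j^\top Q .$$
We may thus take $s_i=n_1\lambda$, and here $F=2n_1\sqrt{d_0}$ and $\nu=\sqrt{d_0}$. The choice of $\beta$ gives
$$md_0^{3/2}\asymp d^{5/2-3k\beta/2}=d^{2+2\beta}.$$
With $\mu=(n_1\lambda\kappa)^2$, (B.1) therefore gives
$$\|K-\mathbb EK\|/\mu\lessapprox\big(md_0^{3/2}/n_1\big)^{1/2}.$$
For large $A$, the left side is $o(1)$ simultaneously for all $z$.

The mean is $\mathbb EK/\mu=(Q\otimes Q)\Gamma(Q\otimes Q)$, where
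$$\Gamma=\sum_{j,l}(\theta_j^\top Q\theta_l)\,\theta_j\theta_j^\top\otimes\theta_l\theta_l^\top .$$
Replacing $Q$ by $\Pi$ in $\Gamma$ gives $P_{J_z}$, so $\|\Gamma-P_{J_z}\|_F\le\|Q-\Pi\|_F$. By (D.3) and the bound on $|Q^\perp\theta_j|$,
$$\|\mathbb EK/\mu-P_{J_z}\|_F\le\|Q-\Pi\|_F+2\|(I-Q\otimes Q)P_{J_z}\|_F=o\big(\sqrt{|J_z|}\big).$$

Lemma C.1 now applies to $K/\mu$ for each $z$ and any fixed $\alpha$. The union of the lists misses at most a fraction $\Pr(|\varpi_1|>R-1)+o(1)$ of the neurons. Choose $\alpha$ small in terms of $\epsilon$, and choose $R$ so that this fraction is below $\alpha$. Lemma C.3 completes the proof. ∎

## E The low-degree calculation

Divide the observations by $\sqrt\Delta$ and absorb this factor into $\phi$, so that $\Delta=1$. Subtract the revealed neurons from each sample, which does not change $\mathcal V_D$. Write $\theta=\theta_m$. The remaining observation $z_i\in\mathbb R^{k+1}$ has mean zero under $\mathbb Q$. Under the alternative, its mean given $\theta$, $x_i$ and $V_i$ is
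$$s_i=\lambda\big(\phi(\omega_i),\ \phi'(\omega_i)V_i^\top\theta\big),\qquad\omega_i=\langle\theta,x_i\rangle .$$

### E.1 Three preliminary facts

Let $\mathcal L_{i,\theta}$ be the likelihood ratio of sample $i$ given $\theta$. For independent $\theta,\theta'$ from the prior, put $c_i=\mathbb E_{\mathbb Q}[\mathcal L_{i,\theta}\mathcal L_{i,\theta'}]-1$.

The full likelihood ratio is the sum over $S\subseteq[n]$ of $\mathbb E_\theta\prod_{i\in S}(\mathcal L_{i,\theta}-1)$. These terms are mutually orthogonal, and those with $|S|>D$ are orthogonal to $\mathcal V_D$. Hence
$$\mathrm{Adv}_D^2=\mathbb E_{\theta,\theta'}\sum_{r=1}^De_r(c_1,\dots,c_n),\tag{E.1}$$
where $e_r$ is the elementary symmetric polynomial of degree $r$.

The $c_i$ can have either sign, and their cancellation matters. Put $\Lambda=|\sum_ic_i|+(\sum_ic_i^2)^{1/2}$. For complex $\zeta$, we have $|1+\zeta c_i|^2\le\exp(2c_i\operatorname{Re}\zeta+|\zeta|^2c_i^2)$. So $|\prod_i(1+\zeta c_i)|\le e^{3/2}$ on the circle $|\zeta|=1/\Lambda$. Cauchy's estimate gives
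$$|e_r(c_1,\dots,c_n)|\le e^{3/2}\Lambda^r .\tag{E.2}$$

Finally, let $0\preceq\Sigma\preceq I/2$, and extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. The density of $\mathcal N(s,I-\Sigma)$ relative to $\mathcal N(0,I)$ is
$$z\mapsto\mathbb E_\xi\exp\big(\langle z,s+\mathrm i\xi\rangle-\tfrac12\langle s+\mathrm i\xi,s+\mathrm i\xi\rangle\big),\qquad\xi\sim\mathcal N(0,\Sigma).$$
The expectation converges absolutely, and the identity follows by comparing Laplace transforms. By Fubini's theorem, the inner product of two such densities in $L^2(\mathcal N(0,I))$ is
$$\mathbb E_{\xi,\xi'}\,e^Z,\qquad Z=\langle s+\mathrm i\xi,\ s'+\mathrm i\xi'\rangle .\tag{E.3}$$

### E.2 Proof of Theorem 2.2(a)

**The two laws.** Condition the uniform law of $\theta$ on $\max_i|V_i^\top\theta|^2\le c_1m$, where $c_1$ is a small constant. If $c_0$ is small in terms of $c_1$, then (A.1) shows that this event has probability $1-O(ne^{-cd})$.

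On this event, $\Sigma_i=\mathbb E_{x_i}[s_is_i^\top]$ satisfies $\Sigma_i\preceq I/2$. Take the noise covariance to be $I$ under $\mathbb Q$ and $I-\Sigma_i$ under the alternative. The unconditional covariance of $z_i$ is then $I$ under both laws.

**One sample.** Put $q=\langle\theta,\theta'\rangle$ and $t_i=\theta^\top V_iV_i^\top\theta'$. Let $\omega,\omega'$ be standard Gaussians with correlation $q$. Let $M$ be the second moment matrix of $(\phi(\omega),\phi'(\omega))$. Define
$$u=(\phi(\omega),\phi'(\omega))+\mathrm i\xi,\qquad u'=(\phi(\omega'),\phi'(\omega'))+\mathrm i\xi',$$
with independent $\xi,\xi'\sim\mathcal N(0,M)$. By (E.3),
$$c_i=\mathbb Ee^Z-1,\qquad Z=\lambda^2(u_1u_1'+t_iu_2u_2').$$

We expand the exponential to second order. Since $\phi$ starts at Hermite degree three,
$$\mathbb EZ=\lambda^2\psi(q)\,t_i+O(\lambda^2|q|^3),\qquad\psi(q):=\sum_{s\ge3}sa_s^2q^{s-1}=O(q^2).$$
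Averaging $u_au_b$ over $\xi$ gives a centered, square-integrable function $h_{ab}(\omega)$. Such a function satisfies $|\mathbb E[h_{ab}(\omega)h_{ab}(\omega')]|\le C|q|$. Therefore
$$|\mathbb EZ^2|\le C\lambda^4|q|(1+|t_i|)^2 .$$
The variable $|u||u'|$ is subexponential, and $\lambda^2(1+|t_i|)\le2c_1$. For small $c_1$, this gives $\mathbb E[|Z|^3e^{|Z|}]\le C\lambda^6(1+|t_i|)^3$.

Thus $|c_i|\le C$ always, and $c_i=\lambda^2\psi(q)t_i+r_i$ with
$$|r_i|\le C\Big(\frac{|q|^3}d+\frac{|q|(1+|t_i|)^2}{d^2}+\frac{(1+|t_i|)^3}{d^3}\Big).\tag{E.4}$$

**Summing over the design.** Let $L=10D\log d$. The key identity is $\sum_it_i=\theta^\top W\theta'$. The conditioning of the prior changes probabilities by a bounded factor. By (A.1) and (A.2), outside an event of probability $Cne^{-L}$,
$$|q|\le C\sqrt{L/d},\qquad\max_i|t_i|\le CL\sqrt k,\qquad\Big|\sum_it_i\Big|\le CLF/d .$$
On this event, (E.4) and (2.4) give
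$$\sum_i|r_i|\le CL^3\frac{nk}{d^{5/2}}\le CL^3\frac F{d^3},\qquad\Big|\sum_i\lambda^2\psi(q)t_i\Big|\le CL^2\frac F{d^3},$$
and
$$\Big(\sum_i\big(\lambda^2\psi(q)t_i\big)^2\Big)^{1/2}\le CL^2\frac{\sqrt{nk}}{d^2}\le CL^2\Big(\frac{nk}{d^{5/2}}+d^{-3/2}\Big).$$
Hence $\Lambda\le CL^3(F/d^3+d^{-3/2})=o(1)$. By (E.2), this event contributes $o(1)$ to (E.1). Its complement contributes at most $Cne^{-L}\cdot D(Cn)^D=o(1)$, since $n\le d^3$. ∎

### E.3 Proof of Theorem 2.2(b)

Now average over $V_i$ as well as $x_i$. The matrix
$$\Sigma_0=\mathbb E[s_is_i^\top]=\lambda^2\operatorname{diag}\big(\mathbb E\phi^2,\ (\mathbb E\phi'^2)I_k\big)$$
does not depend on $\theta$. Take the null noise covariance to be $I+\Sigma_0$, and multiply all observations by $(I+\Sigma_0)^{-1/2}$. The null becomes standard Gaussian. The alternative has mean $\tilde s=(I+\Sigma_0)^{-1/2}s_i$ and noise covariance $I-\Sigma$, where $\Sigma=\mathbb E[\tilde s\tilde s^\top]$. So (E.3) applies, and all $c_i$ equal one function $c(q)=\mathbb Ee^Z-1$.

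Given $\theta,\theta'$, the variable $t=\langle V_i^\top\theta,V_i^\top\theta'\rangle$ is independent of $(\omega,\omega')$. It satisfies $\mathbb Et=kq$ and $\mathbb Et^2=k+(k^2+k)q^2$. It follows that $|\mathbb EZ|\le C\lambda^2k|q|^3$.

Next, $\mathbb EZ^2=\mathbb E\langle\tilde s,\tilde s'\rangle^2-\|\Sigma\|_F^2$, and the subtracted term is the value of the first at $q=0$. Expanding the square gives
$$|\mathbb EZ^2|\le C\lambda^4(k|q|+k^2q^2).$$

Given $(\omega,\omega')$, the $k$ derivative coordinates contribute independent terms to $Z$. Each has mean $O(\lambda^2|q|)$ and subexponential norm $O(\lambda^2)$. The value coordinate also has subexponential norm $O(\lambda^2)$. So $Z$ has subexponential norm $O(\lambda^2(\sqrt k+k|q|))=o(1)$, and
$$\mathbb E[|Z|^3e^{|Z|}]\le C\lambda^6(\sqrt k+k|q|)^3 .$$

In particular $|c(q)|\le C$ always. If $|q|\le C\sqrt{L/d}$ and $k\le\sqrt d$, the three bounds give $|c(q)|\le CL^{3/2}k/d^{5/2}$. Then $\Lambda\le2n|c(q)|=o(1)$, and we conclude as in part (a). ∎

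## F Proofs of the remaining lower bounds

*Proof of Proposition 2.4.* Write $f_\Theta$ for the teacher and $v=\mathbb E[\phi(\xi)^2]$. For a fixed orthonormal system $\Theta^0$,
$$\langle f_\Theta,f_{\Theta^0}\rangle_{L^2}=\frac1m\sum_{s\ge3}a_s^2\sum_{j,l}\langle\theta_j,\theta^0_l\rangle^s\le v\,h(\Theta),\qquad h(\Theta):=\frac1m\sum_j\max_l|\langle\theta_j,\theta^0_l\rangle| .$$
The function $h$ is $m^{-1/2}$-Lipschitz in Frobenius norm, and its mean is $O(\sqrt{\log d/d})$. An $\ell$-Lipschitz function of a Haar matrix in $SO(d)$ exceeds its mean by $t$ with probability at most $e^{-cdt^2/\ell^2}$ [22]. So $\Pr(h\ge1/2)\le e^{-cd^2}$.

Two teachers within squared $L^2$ distance $v/4$ of the same function have inner product at least $v/2$. Every $L^2$ ball of squared radius $v/4$ therefore has prior mass at most $e^{-cd^2}$. Fano's inequality in its small-ball form [23] gives
$$\Pr(\varepsilon_{\rm gen}\le v/4)\le\frac{I(\Theta;\text{data})+\log2}{cd^2}.$$

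The gradient of $f$ is bounded by the Lipschitz constant of $\phi$. The noiseless part of $(y_i,y_i')$ thus has second moment at most $Cd$, however $V_i$ is chosen. The chain rule and the capacity of the Gaussian channel give $I(\Theta;\text{data})\le\frac12n(k+1)\log(1+Cd)=o(d^2)$. ∎

*Proof of Proposition 2.5.* The third Hermite component of $f$ corresponds isometrically to the tensor $\lambda a_3\sum_j\theta_j^{\otimes3}$. This tensor and its trace $\lambda a_3\sum_j\theta_j$ both have squared norm $a_3^2$. Its traceless part therefore has squared norm $a_3^2(1-3/(d+2))$.

Traceless symmetric $3$-tensors form an irreducible representation of $O(d)$ of dimension $N\sim d^3/6$. By Schur's lemma, the traceless part of $f$ has isotropic second moment. The corresponding part of $\hat f$ lies in a subspace of dimension at most $n(k+1)$ that is independent of $\Theta$. Hence
$$\mathbb E\,\varepsilon_{\rm gen}\ge a_3^2\Big(1-\frac3{d+2}\Big)\Big(1-\frac{n(k+1)}N\Big).\qquad∎$$
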